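# Correlations and information increase with drive in symmetric excitatory networks of convex neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of stimulus-dependent correlations on a population code depends on whether they rise or fall with firing rate. We determine this direction, without approximation, for the equilibrium of a stable noisy rate network with symmetric excitatory connections. If the transfer functions are convex, raising the input to any cell cannot decrease the correlation coefficient of any pair, the mutual information between any two groups, or the copula of the population in the supermodular order. Concave transfer functions give the opposite. The size, graph and noise level are arbitrary, and convexity is necessary for a law of this generality. We also treat correlation coefficients in binary networks biased toward silence and in pairs with common Gaussian input.

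For convex networks and excitatory stimuli, the Shannon and Fisher information of every subpopulation also rise with drive. The Fisher information of the whole network nevertheless stays below its value with correlations frozen at a lower drive. For orientation-like stimuli in mirror-symmetric networks, stimulus dependence helps when connections have no spatial decay, and harms when the two flanks of the population are disconnected.

## 1 Introduction

Trial-to-trial fluctuations of neurons are correlated, and this can lower or raise the information in a population [1, 2]. The strength of the correlations changes with the stimulus. They grow with firing rate in cortical neurons [3], but fall with rate in the oculomotor integrator [4].

Josić, Shea-Brown, Doiron and de la Rocha [5] showed that the direction matters. They prescribed a rate–correlation relationship in a Gaussian population. Correlations that grow with rate improved the code in the absence of spatial decay, and numerically had the opposite effect when decay was strong. Reversing the relationship reversed both conclusions. Their paper closes by asking which mechanisms produce which relationship, and what happens for mutual information.

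For pairs of cells, the direction has been studied to first order in the input correlation [3, 6], in particular threshold models [7], and by simulation [8]. For recurrent networks, Barreiro and Ly [9] combined linear response theory with simulations. Recent theories relate correlations to connectivity in the limit of large networks [10, 11]. We know of no theorem that fixes the direction in general finite nonlinear networks. One difficulty is that drive raises covariances and variances together, and the correlation coefficient is their ratio.

Here we settle the question for networks with symmetric excitatory connections and additive noise. The direction is set by the curvature of the transfer functions. The result extends from correlation coefficients to rank statistics of every order and to the mutual information between groups of cells. It also yields conclusions about coding that need no Gaussian approximation.

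The closest mathematical results concern ferromagnets. The GHS inequality makes *unnormalized* covariances monotone in a nonnegative external field [12], and its validity is governed by a convexity condition on the single-site potential [13, 14]. Ding, Song and Sun proved that boundary influences in the Ising model are largest at zero field [15]; see [16] for other even ferromagnets. Our main theorem, Theorem 2, concerns the dependence that remains after changes in the single-cell distributions are removed.

Section 2 describes the model. Section 3 treats pairs with common input, Section 4 recurrent networks, and Section 5 the consequences for coding. Proofs are given in the appendices.

## 2 Setup

Throughout, "increasing" and "decreasing" are meant in the weak sense, and vectors are ordered coordinatewise.

**Structure of the network.** Cell $i\in\{1,\dots,N\}$ has activity $r_i$, external input $h_i$, and transfer function $F_i:\mathbb R\to\mathbb R$. Each $F_i$ is increasing, nonconstant and Lipschitz with constant $L_i$. The connections satisfy

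$$J_{ij}=J_{ji}\ge0,\qquad J_{ii}=0,\qquad \operatorname{diag}(1/L_i)-J\ \text{ is positive definite}. \tag{1}$$

The last condition says that the network is stable at maximal gain. It may be arbitrarily close to instability.

Let $V_i(x)=\sup_y\{xy-\int_0^yF_i\}$, so that $V_i'=F_i^{-1}$ when $F_i$ is invertible. At noise level $D>0$ the response has density

$$p_h(r)\propto\exp\Big\{\frac1D\Big[-\sum_iV_i(r_i)+\frac12r^TJr+h\cdot r\Big]\Big\}. \tag{2}$$

Call the network *regular* if each $F_i$ is smooth, has bounded derivatives of every positive order, and satisfies $\inf F_i'>0$. Then (2) is the equilibrium of the noisy gradient dynamics for Hopfield's energy [17],

$$dr_i=\Big[-F_i^{-1}(r_i)+\sum_jJ_{ij}r_j+h_i\Big]dt+\sqrt{2D}\,dW_i , \tag{3}$$

where the $W_i$ are independent Brownian motions. Without noise, the fixed point solves $r_i=F_i(\sum_jJ_{ij}r_j+h_i)$.

The network is *convex* if every $F_i$ is convex, and *concave* if every $F_i$ is concave. Linear, threshold-linear and softplus cells are convex, and may be mixed freely. Rescaling $r$ and $h$ by $\sqrt D$ preserves all assumptions, so we set $D=1$ unless stated otherwise.

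**Measures of dependence.** Write $f_i$, $v_i$, $Q_{ij}$ and $\rho_{ij}$ for the means, variances, covariances and correlation coefficients under (2). For a regular network in equilibrium, the normalized cross-correlogram is

$$\rho_{ij}(t)=\operatorname{Cov}\big(r_i(0),r_j(t)\big)\big/\sqrt{v_iv_j}.$$

Let $G_i$ be the distribution function of $r_i$, and let $u_i=G_i(r_i)$ be its rank. Each $u_i$ is uniform on $[0,1]$, whatever the input. The law of $u$ is the *copula*.

A function $\Phi$ is *supermodular* if $\Phi(x\vee y)+\Phi(x\wedge y)\ge\Phi(x)+\Phi(y)$. For smooth $\Phi$ this means $\partial_i\partial_j\Phi\ge0$ for $i\ne j$. The copula increases in the *supermodular order* if $E\Phi(u)$ increases for every continuous supermodular $\Phi$. Shannon mutual information is denoted by $\mathcal I(\cdot\,;\cdot)$.

**Fisher information.** A scalar stimulus $\theta$ acts through the inputs. Put $h'=dh/d\theta$ and $\ell=h'\cdot r$. The score is $\ell-E\ell$, and $f'=Qh'$. Hence the Fisher information of the network, and that of a recorded subpopulation $A$, are

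$$I_F=h'^TQh'=f'^TQ^{-1}f',\qquad I_F^A=\operatorname{Var}\big(E[\ell\mid r_A]\big). \tag{4}$$

As in any exponential family with linear sufficient statistics [18], $I_F$ equals the linear Fisher information. In the terminology of [5], only correlation shaping acts on the whole network. The quantity $I_F^A$ also includes correlation coding.

## 3 The case of cell pairs with common input

We begin with the feedforward mechanism of [3]. Two unconnected cells respond with $F(Y_1)$ and $F(Y_2)$. The inputs are jointly Gaussian, with common mean $\mu$, variance $\sigma^2$ and correlation $c$. Let $\rho(\mu)$ be the output correlation coefficient.

**Theorem 1.** *Let $F$ be $C^2$, with $F'>0$ and $F''/F'$ bounded. Then $\rho(\mu)$ is increasing for all $\sigma>0$ and $0<c<1$ if and only if $|F''/F'|$ is decreasing. It is decreasing for all such $\sigma,c$ if and only if $|F''/F'|$ is increasing.*

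Here $F$ need not be Lipschitz. Within this class, correlations are independent of rate only for linear and exponential cells. By approximation, they increase with rate for every rectified power law $\max(y,0)^p$ with $p\ge1$, however strong the input correlation (Appendix A).

Under the assumptions of Theorem 1, the copula of the outputs is that of the inputs and does not depend on $\mu$. Recurrent networks behave differently.

## 4 Recurrent networks of arbitrary size

Raising any input raises every firing rate, since $\partial f_i/\partial h_k=Q_{ik}\ge0$. Our main result describes what happens to the dependence between cells.

**Theorem 2.** *In a convex network satisfying (1), each of the following is an increasing function of $h\in\mathbb R^N$:*

*(a) the correlation coefficient $\rho_{ij}$ of every pair, and, if the network is regular, $\rho_{ij}(t)$ for all $i,j$ and every lag $t$;*

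*(b) $E\Phi(u)$, for every continuous supermodular $\Phi$ on $[0,1]^N$;*

*(c) $\mathcal I(r_A;r_B)$, for all disjoint sets of cells $A,B$.*

*In a concave network all of these are decreasing.*

*Conversely, suppose that $\rho_{12}$ is increasing in $h_1$ in every two-cell network satisfying (1) with $F_1=F_2=F$, at every noise level. Then $F$ is convex.*

The cell that receives the extra input may lie anywhere in the network. Part (a) includes autocorrelations, so drive also slows the fluctuations of every cell. Part (b) covers Spearman's correlation, and the probability that any set of cells simultaneously exceed given quantiles. Coincident activity of every order therefore increases even after single-cell event rates have been matched.

The mechanism is as follows. An increase in $h_k$ transports probability along a velocity field $w(r)$. For convex cells, each component $w_i$ is increasing in the activity of every cell. Cell $i$ thus gains most on trials where the others are already active, and its rank moves toward theirs. If $p_i$ is the density of $r_i$, then for smooth $\Phi$

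$$\frac{\partial}{\partial h_k}E\Phi(u)=\sum_iE\Big[p_i(r_i)\operatorname{Cov}\big(\partial_i\Phi(u),\,w_i\mid r_i\big)\Big]. \tag{5}$$

Every term is nonnegative when $\Phi$ is supermodular. Part (c) follows from a similar identity. Part (a) needs a separate argument, because correlation coefficients also depend on the marginals. See Appendices B and C.

**Binary cells.** The response of a binary cell is convex only at low rates. Part (a) has a counterpart in that regime, with no stability condition.

**Theorem 3.** *Let $r\in\{0,1\}^N$ have probabilities proportional to $\exp(\frac12r^TJr+h\cdot r)$, with $J_{ij}=J_{ji}\ge0$ and $J_{ii}=0$. Every $\rho_{ij}$ is increasing in $h$ on the region where $h_k+\frac12\sum_jJ_{kj}\le0$ for all $k$.*

The condition says that a cell receiving half of its maximal recurrent input fires with probability at most $1/2$. This theorem is a short consequence of a classical four-replica inequality (Appendix D).

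**Remark 1: excitation is needed.** Let cells 1 and 2 have $F(y)=y$, and let cell 3 be threshold-linear. Take $J_{12}=b$ and $J_{13}=-J_{23}=a$, with $a,b>0$ small. Then $S=r_1+r_2$ and $T=r_1-r_2$ are independent, and

$$\operatorname{Var}S=\frac2{1-b},\qquad \operatorname{Var}T=\frac2{1+b}+\frac{4a^2v_3}{(1+b)^2}.$$

Hence $\rho_{12}=(\operatorname{Var}S-\operatorname{Var}T)/(\operatorname{Var}S+\operatorname{Var}T)<b$ for every $h_3$. As $h_3\to-\infty$, we have $v_3\to0$ and $\rho_{12}\to b$. So $\rho_{12}$ is not increasing.

**Remark 2: symmetry is needed.** In (3), keep only the directed connections $2\to1$ and $3\to1$. Let cells 1 and 2 be linear, and let cell 3 be regular, convex and nonlinear. Then $Q_{12}>0$ and $v_2$ do not depend on $h_3$. The autocovariance $v_3\rho_{33}(t)$ increases with $h_3$, by Theorem 2 and Lemma 1 below. The variance $v_3$ is not constant, since otherwise $r_3$ would be Gaussian. Thus $v_1$ grows and $\rho_{12}$ falls.

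**Summary of Sec. 4:** With symmetric excitation, convex cells become more dependent as they are driven harder, and concave cells less so. Neither excitation nor symmetry can be dropped.

## 5 Effects of correlation stimulus dependence on information

To isolate stimulus dependence we use a stimulus-independent (SI) control, as in [5]. Our control freezes each correlation coefficient at a reference input $h^0\le h$, such as the spontaneous state, whereas [5] matches the population average. Rates and variances keep their true values at $h$. The linear Fisher information of the control is

$$I^{SI}=f'^TQ_0^{-1}f',\qquad (Q_0)_{ij}=\rho_{ij}(h^0)\sqrt{v_i(h)v_j(h)}. \tag{6}$$

**Coding of intensity.** Consider first a stimulus that does not decrease the input to any cell.

**Theorem 4.** *Consider a convex network satisfying (1), and any subpopulation $A$.*

*(a) Let the input be $h+b(\theta)$, with $b:\mathbb R\to\mathbb R^N$ bounded and increasing, and let $\theta$ have any distribution. Then $\mathcal I(\theta;r_A)$ is increasing in $h$.*

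*(b) For fixed $h'\ge0$, $I_F^A$ is increasing in $h$. If $h'$ has exactly one nonzero entry, the fraction $I_F^A/I_F$ is also increasing in $h$.*

*(c) If $h'\ge0$ and $h^0\le h$, then $I_F\le I^{SI}$.*

Part (c) combines Theorem 2 with the reasoning behind the sign rule [19]. It says that the growth of correlations costs information. Parts (a) and (b) show that the net effect of drive is nevertheless favorable in every subpopulation. For a stimulus entering through one cell, drive also makes the code more redundant, since every subpopulation holds a larger share of the total.

**Coding of orientation, with and without spatial decay.** Call the network *mirror symmetric* if there is an involution $i\mapsto i^*$, and a set $R$ containing one cell from each exchanged pair, such that

$$F_{i^*}=F_i,\qquad J_{i^*j^*}=J_{ij},\qquad h_{i^*}=h_i,\qquad h'_{i^*}=-h'_i,$$

$$h_i'\ge0\ \text{ for } i\in R,\qquad J_{ij}\ge J_{ij^*}\ \text{ for distinct } i,j\in R .$$

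The standard example is a ring of identical, equally spaced cells with even, unimodal input tuning and connections that decrease with distance. The stimulus lies on a symmetry axis of the ring, and $R$ is one flank of the activity profile.

**Theorem 5.** *Consider a convex, mirror-symmetric network satisfying (1), and a symmetric reference input $h^0\le h$.*

*(a) For fixed $h'$, $I_F$ increases under every symmetric increase of $h$.*

*(b) The information obeys*

$$I_F\le\sum_{i:\,i\ne i^*}\frac{(f_i')^2}{v_i\,(1-\rho_{ii^*})}. \tag{7}$$

*(c) Suppose there is no spatial decay, in the sense that $J_{ij}=J_{ij^*}$ for distinct $i,j\in R$. Then (7) is an equality, and $I_F\ge I^{SI}$.*

*(d) Suppose the flanks are disconnected: no cell is fixed by the involution, and $J_{ij^*}=0$ for all $i,j\in R$. Then $I_F\le I^{SI}$.*

The right side of (7) is the finite-$N$ form of the expression $\frac N{2\pi}\int (f')^2/[v(1-s^2)]$ in [5], with $s^2=\rho_{ii^*}$. That expression was derived for large populations with correlations of product form. Here it is exact without decay, and an upper bound for every decay profile. Parts (c) and (d) establish a reversal of the kind observed numerically in [5], at the two extremes of spatial decay.

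## 6 Discussion

In symmetric excitatory networks, the curvature of the transfer functions fixes the direction of the rate–correlation relationship. This answers the mechanistic question of [5] for this class. In particular, recurrent excitation among concave cells produces correlations that fall with rate. That is a candidate explanation for [4], although our model omits the inhibition present in that circuit.

The results also distinguish the two mechanisms. A strictly increasing nonlinearity applied to common input changes correlation coefficients but leaves rank statistics fixed. Recurrent excitation acts on the ranks themselves, through (5).

Our correlations are those of activities at equal times or at a fixed lag. We make no claim about correlation coefficients of counts over long windows. Two questions remain open. One is whether Theorem 3 extends to graded sigmoidal cells below half activation. The other is whether Theorem 2(c) has a counterpart for binary cells.

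## Appendix A: Cell pairs

Here and below we use the FKG inequality in the form given in [20]. If a probability density satisfies

$$p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y),$$

then increasing functions have nonnegative covariance whenever it exists. Consequently, reweighting $p$ by a positive increasing function raises the mean of every increasing function.

**Proof of Theorem 1.** Put $\psi=F''/F'$. Let $E_t$ denote expectation at input correlation $t$, and set $K(t,\mu)=E_t[F'(Y_1)F'(Y_2)]$. Gaussian integration by parts gives

$$\partial_tE_t[g(Y_1)g(Y_2)]=\sigma^2E_t[g'(Y_1)g'(Y_2)].$$

This applies to $g=F$ and $g=F'$, since $F,F',F''$ grow at most exponentially. Therefore

$$\rho=\frac{\int_0^cK\,dt}{\int_0^1K\,dt},\qquad \partial_t\log K=\sigma^2E_t^*[\psi(Y_1)\psi(Y_2)], \tag{8}$$

where $E_t^*$ is $E_t$ reweighted by $F'(Y_1)F'(Y_2)$.

For $0\le t<1$ the reweighted density satisfies the FKG condition. Increasing $\mu$ by $\delta>0$ multiplies it, up to normalization, by the increasing function $\exp[\delta(y_1+y_2)/(\sigma^2(1+t))]$.

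Suppose $|\psi|$ is decreasing. By continuity $\psi$ does not change sign, so $\psi(y_1)\psi(y_2)$ is decreasing. By FKG, $\partial_t\log K$ is decreasing in $\mu$. Thus $K(t,\mu)/K(c,\mu)$ decreases in $\mu$ for $t>c$ and increases for $t<c$. It follows that $1/\rho-1=\int_c^1K/\int_0^cK$ is decreasing. If $|\psi|$ is increasing, every inequality reverses.

For necessity, let $\sigma\to0$. Then $E_t^*[\psi(Y_1)\psi(Y_2)]\to\psi(\mu)^2$ uniformly in $t$, and (8) gives

$$\rho(\mu)=c-\tfrac12c(1-c)\sigma^2\psi(\mu)^2+o(\sigma^2).$$

Monotonicity of $\rho$ for all $\sigma$ forces the opposite monotonicity of $|\psi|$. ∎

For $p>1$, the function $\max(y,0)^p$ is a uniform limit of functions with $\psi(y)=(p-1)/\max(y,1/n)$. Theorem 1 applies to these. The case $p=1$ follows by letting $p\downarrow1$.

## Appendix B: Response of a convex network

In Appendices B, C and E the network is regular and convex, unless stated otherwise. Appendix F removes regularity.

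Since $J_{ij}\ge0$, the density (2) satisfies the FKG condition. Conditioning on $r_A=x_A$ leaves a regular convex network on $A^c$. It satisfies (1), and its inputs are $h_j+\sum_{a\in A}J_{ja}x_a$. This gives two facts.

- **(P1)** Given $r_A$, increasing functions of the other cells have nonnegative covariance.
- **(P2)** If $g(r,h)$ is increasing, then $E_h[g\mid r_A=x_A]$ is increasing in $(x_A,h)$.

The first lemma uses the covariance representation of Helffer and Sjöstrand [21]. What we need in addition is the monotonicity of the field that appears in it.

**Lemma 1.** *For each $k$ there is a bounded vector field $w^k(x,h)$, with nonnegative components increasing in $(x,h)$, such that*

$$\operatorname{Cov}_h(\Phi,r_k)=E_h[\nabla\Phi\cdot w^k] \tag{9}$$

*for every $C^1$ function $\Phi$ whose gradient grows at most polynomially. In particular, $v_k$ is increasing in $h$.*

*Proof.* Fix the Brownian path, and let $X_t(x,h)$ solve (3) with $X_0=x$. Its Jacobian $M_t=\partial X_t/\partial x$ satisfies

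$$\dot M_t=\big[J-\operatorname{diag}V_i''(X_{t,i})\big]M_t,\qquad M_0=\mathrm{Id}.$$

Since $V_i''\ge1/L_i$, condition (1) gives $\|M_t\|\le e^{-\lambda t}$ for some $\lambda>0$.

Choose $\Gamma\ge\max_i\sup V_i''$. The matrix $B_t=J+\operatorname{diag}(\Gamma-V_i''(X_{t,i}))$ has nonnegative entries, and

$$M_t=e^{-\Gamma t}\sum_{n\ge0}\int_{0<t_1<\dots<t_n<t}B_{t_n}\cdots B_{t_1}\,dt_1\cdots dt_n. \tag{10}$$

So $M_t$ has nonnegative entries. The matrix $\partial X_t/\partial h$ solves the same linear equation with forcing $\mathrm{Id}$ and zero initial value, so its entries are also nonnegative. Hence $X_t$ is increasing in $(x,h)$.

Convexity of $F_i$ makes $V_i''=1/(F_i'\circ F_i^{-1})$ decreasing. Therefore $B_t$, and by (10) also $M_t$, is entrywise increasing in $(x,h)$.

Let $g_t^k(x,h)=E\,X_{t,k}(x,h)$. Its gradient in $x$ is the $k$th row of $EM_t$, so

$$w^k=\int_0^\infty\nabla g_t^k\,dt$$

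is bounded, nonnegative and increasing. The backward equation for (3) and integration by parts give

$$\frac d{dt}E_h[\Phi\,g_t^k]=-E_h[\nabla\Phi\cdot\nabla g_t^k].$$

Now $g_0^k=x_k$, while $g_t^k$ has mean $f_k$ and Lipschitz constant at most $e^{-\lambda t}$. Integrating over $t$ proves (9). Finally, $v_k=E_hw_k^k$ is increasing by (P2). ∎

Call $\Phi(x,h)$ *accelerating* if it is $C^1$ in $x$ and $\nabla_x\Phi$ is bounded, nonnegative and increasing in $(x,h)$. This is a form of directional convexity, whose preservation by stochastic dynamics is a known technique [22]. The functions $x_k$ and $g_t^k$ are accelerating.

**Lemma 2.** *If $\Phi$ is accelerating, so is $\Phi_A(x_A,h)=E_h[\Phi\mid r_A=x_A]$.*

*Proof.* Let $\tilde w^j$ be the fields of Lemma 1 for the conditioned network. For $a\in A$,

$$\begin{aligned}\partial_a\Phi_A&=E[\partial_a\Phi\mid r_A]+\sum_{j\notin A}J_{aj}\operatorname{Cov}(\Phi,r_j\mid r_A)\\&=E\Big[\partial_a\Phi+\sum_{i,j\notin A}J_{aj}\,\tilde w_i^j\,\partial_i\Phi\;\Big|\;r_A\Big].\end{aligned}$$

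The conditioned inputs increase with $(x_A,h)$. So the integrand is bounded, nonnegative and increasing in $(r,h)$. Apply (P2). ∎

The next lemma handles the normalization. It uses the pair measure from the zero-bias construction of [23].

**Lemma 3.** *If $\Phi$ is accelerating, the regression coefficient*

$$\beta_i(\Phi)=\operatorname{Cov}_h(\Phi,r_i)/v_i$$

*is nonnegative and increasing in $h$.*

*Proof.* Let $\phi(t,h)=E_h[\Phi\mid r_i=t]$. By Lemma 2, the difference quotient

$$\Delta_h(s,t)=\int_0^1\partial_1\phi\big((1-\tau)s+\tau t,\,h\big)\,d\tau$$

is nonnegative and increasing in $(s,t,h)$. Express the covariance and the variance using two independent copies of $r_i$. This gives

$$\beta_i(\Phi)=\iint\Delta_h(s,t)\,\pi_h(s,t)\,ds\,dt,\qquad \pi_h(s,t)=\frac{(t-s)_+^2\,p_i(s;h)\,p_i(t;h)}{v_i},$$

where $\pi_h$ is a probability density.

This density satisfies the FKG condition. The only nontrivial case is $s<s'<t<t'$, and there

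$$(t-s)(t'-s')-(t'-s)(t-s')=(s'-s)(t'-t)\ge0 .$$

For $h^1\ge h^0$, the ratio $p_i(t;h^1)/p_i(t;h^0)$ is proportional to $E_{h^0}[e^{(h^1-h^0)\cdot r}\mid r_i=t]$, which is increasing by (P2). So $\pi_{h^1}$ is an increasing reweighting of $\pi_{h^0}$. Therefore

$$\iint\Delta_{h^1}\pi_{h^1}\ge\iint\Delta_{h^0}\pi_{h^1}\ge\iint\Delta_{h^0}\pi_{h^0}.\qquad∎$$

## Appendix C: Proof of Theorem 2

**Part (a).** Let $t\ge0$ and $C=\operatorname{Cov}(r_i(0),r_j(t))$. The Markov property gives $C/v_i=\beta_i(g_t^j)$. Reversibility of (3) gives $C/v_j=\beta_j(g_t^i)$. Hence

$$\rho_{ij}(t)=\sqrt{\beta_i(g_t^j)\,\beta_j(g_t^i)},$$

which is increasing by Lemma 3. Negative lags follow by exchanging $i$ and $j$.

**Part (b).** Fix $k$ and write $w=w^k$. Apply (9) to functions of $r_i$ alone whose derivatives have compact support. This yields

$$\partial_{h_k}G_i(t)=\operatorname{Cov}(\mathbf 1_{r_i\le t},\,r_k)=-p_i(t)\,E[w_i\mid r_i=t].$$

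For smooth $\Phi$, a second use of (9) gives

$$\begin{aligned}\partial_{h_k}E\Phi(u)&=\operatorname{Cov}(\Phi(u),r_k)+\sum_iE\big[\partial_i\Phi(u)\,(\partial_{h_k}G_i)(r_i)\big]\\&=\sum_iE\big[p_i(r_i)\,\partial_i\Phi(u)\,(w_i-E[w_i\mid r_i])\big].\end{aligned}$$

This is (5). If $\Phi$ is supermodular, then for fixed $r_i$ both $\partial_i\Phi(u)$ and $w_i$ are increasing in the other cells. Each term is nonnegative by (P1).

A continuous supermodular function on the cube is a uniform limit of smooth ones. To see this, extend it by clamping each coordinate to $[0,1]$, and mollify.

**Part (c).** Let $p_S$ be the density of $r_S$, and put

$$s_a=-V_a'(r_a)+\sum_jJ_{aj}r_j+h_a.$$

Differentiating the marginal gives

$$\partial_a\log p_S=E[s_a\mid r_S]\quad(a\in S),\qquad \partial_{h_k}\log p_S=E[r_k\mid r_S]-f_k. \tag{11}$$

By Lemma 2 these functions grow at most linearly, locally uniformly in $h$. Since $p_h$ has Gaussian tails, we may differentiate entropies under the integral.

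Let $\iota=\log p_{A\cup B}-\log p_A-\log p_B$, so that $\mathcal I(r_A;r_B)=E\iota$. By (11), $E\,\partial_{h_k}\iota=0$. Thus

$$\partial_{h_k}\mathcal I(r_A;r_B)=\operatorname{Cov}(\iota,r_k)=\sum_{a\in A\cup B}E[w_a\,\partial_a\iota].$$

For $a\in A$ we have $\partial_a\iota=E[s_a\mid r_{A\cup B}]-E[s_a\mid r_A]$. Given $r_A$, this has mean zero, and it is increasing in $r_B$ by (P2). So (P1) gives

$$E[w_a\,\partial_a\iota]=E\operatorname{Cov}(w_a,\partial_a\iota\mid r_A)\ge0.$$

The terms with $a\in B$ are treated in the same way.

**Concave networks.** The substitution $r\to-r$, $h\to-h$, $F_i(y)\to-F_i(-y)$ turns a concave network into a convex one. It preserves correlations and mutual information. It sends $u$ to $\mathbf 1-u$, which preserves supermodularity.

**The converse.** Here $F$ need not be regular or convex. Let $m_D(h)$ and $v_D(h)=Dm_D'(h)$ be the mean and variance of an isolated cell. Expanding (2) in $J_{12}=\eta$ gives

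$$\rho_{12}=\frac\eta D\sqrt{v_D(h_1)\,v_D(h_2)}+O(\eta^2).$$

The hypothesis therefore makes $v_D$ increasing, so $m_D$ is convex. As $D\to0$, the law of the cell concentrates at the minimizer of the strongly convex function $V(x)-hx$. That minimizer is $F(h)$. Thus $F$ is a pointwise limit of convex functions. ∎

## Appendix D: Proof of Theorem 3

The variables $\sigma_i=1-2r_i$ form an Ising model with couplings $J_{ij}/4$ and fields

$$H_k=-\tfrac12h_k-\tfrac14\sum_jJ_{kj}\ge0.$$

For $j\ne i$, the regression coefficient of $\sigma_j$ on $\sigma_i$ is

$$b_{j|i}=\tfrac12\big(E[\sigma_j\mid\sigma_i=1]-E[\sigma_j\mid\sigma_i=-1]\big).$$

It is nonnegative by FKG, and $\rho_{ij}=\sqrt{b_{j|i}b_{i|j}}$. It suffices to show that $b_{j|i}$ is decreasing in $H$.

This coefficient does not depend on $H_i$. Conditioning on $\sigma_i=\pm1$ gives the other spins the fields $H\pm K$, where $K_m=J_{im}/4\ge0$. So, for $k\ne i$,

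$$2\,\partial_{H_k}b_{j|i}=\operatorname{Cov}_{H+K}(\sigma_j,\sigma_k)-\operatorname{Cov}_{H-K}(\sigma_j,\sigma_k). \tag{12}$$

That (12) is nonpositive is a known consequence of the method of Ellis and Monroe [24]. We include the argument.

Take independent copies $\sigma^1,\sigma^2$ with fields $H+K$, and $\sigma^3,\sigma^4$ with fields $H-K$. At each site make the orthogonal change of variables

$$\begin{aligned}2\alpha&=\sigma^1+\sigma^2+\sigma^3+\sigma^4,&2\beta&=\sigma^1+\sigma^2-\sigma^3-\sigma^4,\\2\gamma&=\sigma^1-\sigma^2+\sigma^3-\sigma^4,&2\delta&=-\sigma^1+\sigma^2+\sigma^3-\sigma^4.\end{aligned}$$

The sixteen values of $(\alpha,\beta,\gamma,\delta)$ are the eight vectors $\pm2e_m$ and the eight sign vectors with product $+1$. Every monomial has a nonnegative sum over these values.

The quadratic interaction keeps its form, and the field term at site $m$ becomes $2H_m\alpha_m+2K_m\beta_m$. The exponent is thus a polynomial with nonnegative coefficients. Expanding the exponential shows that every monomial has nonnegative mean.

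Since $\sigma^1-\sigma^2=\gamma-\delta$ and $\sigma^3-\sigma^4=\gamma+\delta$, the right side of (12) equals $-E[\gamma_j\delta_k+\delta_j\gamma_k]\le0$. ∎

## Appendix E: Information in convex networks

**Proof of Theorem 4.**

(a) Let $\bar p_A$ be the density of $r_A$ averaged over $\theta$. Put

$$\iota=\log p_A(r_A\mid\theta)-\log\bar p_A(r_A),\qquad \zeta_a=E[s_a\mid r_A,\theta].$$

Here $s_a$ and $w=w^k$ are evaluated at the input $h+b(\theta)$. By (11), $\partial_a\iota=\zeta_a-E[\zeta_a\mid r_A]$. Since $b$ is bounded, we may differentiate as in Appendix C. Applying (9) for each $\theta$ gives

$$\partial_{h_k}\mathcal I(\theta;r_A)=E\operatorname{Cov}(\iota,r_k\mid\theta)=\sum_{a\in A}E\operatorname{Cov}\big(E[w_a\mid r_A,\theta],\,\zeta_a\;\big|\;r_A\big).$$

For fixed $r_A$, both arguments of the last covariance increase with $\theta$, by (P2). Two increasing functions of one real random variable have nonnegative covariance.

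(b) By Lemma 2, $\ell_A=E[\ell\mid r_A]$ is accelerating. From (4),

$$I_F^A=\operatorname{Cov}(\ell_A,\ell)=\sum_kh_k'\,v_k\,\beta_k(\ell_A).$$

All factors are nonnegative and increasing, by Lemmas 1 and 3. If only $h_k'$ is nonzero, then $I_F^A/I_F=\beta_k(\ell_A)/h_k'$, which is increasing.

(c) Theorem 2(a) gives $Q_0\le Q$ entrywise. Hence $h'^TQ_0h'\le I_F$. By Cauchy–Schwarz,

$$I_F^2=(h'\cdot f')^2\le(h'^TQ_0h')\,I^{SI}\le I_F\,I^{SI}.\qquad∎ \tag{13}$$

**Proof of Theorem 5.** We use the reflection of [25], together with an FKG inequality for absolute values (cf. [26]).

For $i\in R$ write $r_i=y_i+\epsilon_iz_i$ and $r_{i^*}=y_i-\epsilon_iz_i$, with $z_i\ge0$ and $\epsilon_i=\pm1$. For a fixed cell put $y_i=r_i$. Given $(y,z)$, the signs form a zero-field Ising model with couplings $K_{ij}z_iz_j$, where

$$K_{ij}=2(J_{ij}-J_{ij^*})\ge0.$$

Let $Z(z)$ be its partition function. Griffiths' inequalities [27] state that pair correlations in such a model are nonnegative and increasing in every coupling. So $\langle\epsilon_i\epsilon_j\rangle_z$ is nonnegative and increasing in $z$.

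(a) Apart from functions of one variable, the log density of $(y,z)$ consists of three kinds of terms. Each is supermodular:

- the products $y_iy_j$ have nonnegative coefficients;
- the term $-V_i(y_i+z_i)-V_i(y_i-z_i)$ has mixed derivative $V_i''(y_i-z_i)-V_i''(y_i+z_i)\ge0$;
- the term $\log Z$ has increasing partial derivatives $\sum_{j\ne i}K_{ij}z_j\langle\epsilon_i\epsilon_j\rangle_z$.

Thus FKG applies to $(y,z)$. Now $\ell=2\sum_{i\in R}h_i'z_i\epsilon_i$ has conditional mean zero given $(y,z)$, and

$$I_F=4E\sum_{i,j\in R}h_i'h_j'\,z_iz_j\langle\epsilon_i\epsilon_j\rangle_z .$$

This is the mean of an increasing function. A symmetric increase of $h$ reweights the density by an increasing function of $y$, and so raises $I_F$.

(b) For $i\in R$, dropping the terms with $j\ne i$ gives

$$f_i'=\operatorname{Cov}(r_i,\ell)=2\sum_{j\in R}h_j'\,E\big[z_iz_j\langle\epsilon_i\epsilon_j\rangle_z\big]\ge2h_i'Ez_i^2=h_i'v_i(1-\rho_{ii^*}).$$

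Substituting this bound on $h_i'$ into $I_F=2\sum_{i\in R}h_i'f_i'$ gives (7).

(c) Exchanging $i$ and $i^*$ alone is now a symmetry of both $p_h$ and $p_{h^0}$. So $e_i-e_{i^*}$ is an eigenvector of $Q$ and of $Q_0$. The eigenvalues are $v_i(1-\rho_{ii^*}(h))$ and $v_i(1-\rho_{ii^*}(h^0))$, respectively.

The vector $f'$ lies in the span of these eigenvectors. Hence (7) is an equality, and $I^{SI}$ is the same sum with $\rho_{ii^*}(h^0)$. Theorem 2(a) gives $I_F\ge I^{SI}$.

(d) The flanks are independent, so $Q$ and $Q_0$ vanish between them. Within each flank $h_i'h_j'\ge0$. Thus $h'^TQ_0h'\le I_F$, and (13) applies. ∎

## Appendix F: Rectified and other nonregular cells

Given a convex network, let $F_i^\varepsilon(y)=(F_i*\chi_\varepsilon)(y)+\varepsilon y$. Here $\chi_\varepsilon$ is a smooth probability density supported in $[-\varepsilon,\varepsilon]$. For small $\varepsilon$ this is a regular convex network satisfying (1).

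We have $V_i^\varepsilon(x)\to V_i(x)$ except possibly at an endpoint of the range of $F_i$. For $x$ in the interior of the range, the defining suprema are attained in a common compact interval. For $x$ outside its closure, $\liminf V_i^\varepsilon(x)\ge V_i(x)=\infty$. Moreover,

$$V_i^\varepsilon(x)\ge\frac{(x-F_i^\varepsilon(0))^2}{2(L_i+\varepsilon)}.$$

By (1), it follows that $p_h^\varepsilon\to p_h$ almost everywhere, with $p_h^\varepsilon\le Ce^{-c|r|^2}$ uniformly for small $\varepsilon$ and bounded $h$. The same holds for marginals, and for mixtures over bounded inputs.

Dominated convergence now applies to all the static quantities in our theorems.

- Moments converge, and hence so do $\rho_{ij}$, $I_F$ and $I^{SI}$.
- The $G_i$ converge uniformly, so $E\Phi(u)$ converges for continuous $\Phi$.
- Entropies, and hence mutual informations, converge because $|p\log p|\le C'\sqrt p$ for bounded $p$.
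- We have $I_F^A+(E\ell)^2=\int(\int\ell p\,dr_{A^c})^2/p_A\,dr_A$. The integrand is at most $\int\ell^2p\,dr_{A^c}$. This bound is dominated, and it tends to zero almost everywhere on the set where the limiting $p_A$ vanishes. So $I_F^A$ converges.

All inequalities for these quantities pass to the limit. ∎
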